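# The Price of the Reversed Format: Multiplication in 1-layer Transformers with Exact Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Arithmetic Transformers are usually asked to write their answers in reverse, least significant digit first. With this format and position coupling, Cho et al. (2024) construct a 2-layer, 10-head Transformer for $N\times2$ multiplication and conjecture that two layers are necessary. We study this question in their theoretical model, which uses exact real arithmetic and no normalization. The conjecture holds for their position IDs. However, with a second level of IDs, a sufficiently large starting ID and an *unreversed* answer, one fixed Transformer multiplies integers of all lengths. It has one layer, two heads, embedding dimension 12 and no feed-forward network. Our main theorem shows that reversing the answer makes the task far more expensive, under every positional scheme. With a fixed number of heads and embedding dimension $n^{o(1)}$, a 1-layer Transformer for reversed $n\times n$ multiplication needs $2^{n^{1/3-o(1)}}$ ReLU neurons if its feed-forward network has bounded depth. It needs $n^{1/3-o(1)}$ neurons at any feed-forward depth.

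## 1 Introduction

The format of an arithmetic problem strongly affects how large a Transformer must be to solve it. Lee et al. (2024) found that reversing the answer helps, since carries then travel in the direction of generation. Position coupling (Cho et al., 2024; McLeish et al., 2024) goes further by giving digits of equal significance a common position ID.

Cho et al. (2024) combine the two ideas in two constructions. One layer with two heads adds integers whose length is exponential in the embedding dimension. Two layers with ten heads multiply such an integer by a 2-digit number. From the failure of their 1-layer models in training, they conjecture that the second construction has optimal depth. They also leave open multiplication with two operands of varying length, which their follow-up treats with a scratchpad (Cho et al., 2025).

We ask: *how much multiplication fits in one attention layer without a scratchpad, and does the reversed format help?*

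In exact arithmetic, all of multiplication fits, and the reversed format is an obstacle. A model that has printed the high digits of a product can subtract them and find the next digit by nine comparisons. A model that has printed the low digits has no comparably cheap method, however it encodes digits and positions.

### 1.1 Summary of Contributions

- We construct a fixed 1-layer, 2-head, attention-only Transformer that solves $N\times M$ multiplication for all $N$ and $M$ (Theorem 1). It uses exact arithmetic, an unreversed answer, and two-level position IDs whose starting ID is at least $N+M$.
- We prove a lower bound for the reversed format that allows arbitrary real weights and needs no margin (Theorem 2). For a fixed number of heads and dimension $n^{o(1)}$, reversal raises the number of neurons in a bounded-depth ReLU feed-forward network from zero to at least $2^{n^{1/3-o(1)}}$.
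- We confirm the depth conjecture for the original position IDs, with an accuracy ceiling of 33% for $N\ge3$ (Proposition 3). We also show that the construction needs its second head and its high precision (Propositions 4 and 5).

Related work, including the sources of our proof techniques, is discussed in Appendix A.

## 2 Preliminaries

### 2.1 Data Formats

In $N\times M$ multiplication, the query consists of a BOS token, an $N$-digit integer $A$, the symbol ‘×’, an $M$-digit integer $B$, and ‘=’. Each decimal digit is one token. The response is $AB$, zero-padded to $\ell=N+M$ digits and followed by EOS. BOS and EOS are the same token. A digit with place value $10^k$ has *significance* $k$.

The **plain format** writes the response from significance $\ell-1$ down to $0$. The **reversed format** writes it in the opposite order. A model *solves* the task if greedy decoding produces the correct response to every query. Ties are broken by a fixed priority order on tokens.

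### 2.2 Architecture and Positional Schemes

We use the decoder-only architecture of Cho et al. (2024, Appendix D), with real arithmetic and no normalization. Let $\mathbf x\in\mathbb R^d$ be the embedding of the current token. One layer with $H$ heads computes

$$
\mathbf y=\mathbf x+\sum_{h=1}^H\frac{F_h}{Z_h},\qquad
F_h=\sum_t e^{\mathrm{score}_h(t)}\,\mathrm{value}_h(t)\in\mathbb R^d,\qquad
Z_h=\sum_t e^{\mathrm{score}_h(t)}, \tag{1}
$$

where $t$ runs over the context. A feed-forward network (FFN) and a linear readout then turn $\mathbf y$ into logits. The FFN has $W\ge0$ ReLU neurons in total, arranged in at most $L\ge1$ hidden layers, and may have skip connections.

**Arbitrary positional schemes.** By this we mean that embeddings, scores and values may be any functions of $N$, $M$, and the indices and tokens at the query and key positions. This covers absolute, relative and rotary encodings, as well as position coupling with any number of levels.

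## 3 Position Coupling for $N\times M$ Multiplication

### 3.1 Assigning the Position IDs

We apply the two-dimensional coupling of Cho et al. (2024, Section 6.2) to the three rows of a written multiplication. Fix a starting ID $p_0$.

A digit of significance $k$ has **column ID** $p_0+\ell-k$. The tokens BOS, ‘×’ and ‘=’ have column IDs $0$, $p_0+\ell+1$ and $p_0$. The **row ID** is $1$, $2$ or $3$ for digits of $A$, $B$ or the response, and $0$ otherwise. Here is an example with $p_0=3$.

| Token | BOS | 7 | 5 | × | 9 | = | 6 | 7 | 5 |
|---|---|---|---|---|---|---|---|---|---|
| Column ID | 0 | 5 | 6 | 7 | 6 | 3 | 4 | 5 | 6 |
| Row ID | 0 | 1 | 1 | 0 | 2 | 0 | 3 | 3 | 3 |

The token, column and row embeddings are added.

### 3.2 One Layer Multiplies in the Plain Format

**Theorem 1.** *There is a single 1-layer, 2-head Transformer with $d=12$ and no FFN that, in exact arithmetic, solves plain-format $N\times M$ multiplication with the above IDs for all $N,M\ge1$ and all $p_0\ge N+M$. Its column embedding is the column ID times a fixed unit vector.*

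The proof is in Appendix B. If a maximum value of $N+M$ is known, adding it to every nonzero column ID inside the embedding table allows all $p_0\ge1$.

The idea is that scores linear in the column ID give weights proportional to place value. Let $C$ be the value of the digits already printed, and let $\delta$ be the next place value. The next digit is the largest $j$ with $C+j\delta\le AB$. One head computes $B$. The other places $A$ in its softmax denominator and computes $C/A$ and $\delta/A$. The required comparisons are then linear.

## 4 Lower Bounds for 1-layer Transformers

### 4.1 The Reversed Format Requires a Large Model

**Theorem 2.** *For every $H$ there is a constant $C_H$ with the following property. Suppose a 1-layer, $H$-head Transformer with an arbitrary positional scheme solves reversed-format $N\times M$ multiplication, where $n=\min\{N,M\}\ge2$. Then*

$$
n\le C_H\,d^2s^3\log_2 n,\qquad\text{where }s=\min\{W+1,\ dL\log_2(W+2)\}.
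$$

*In particular, for fixed $H$ and $d=n^{o(1)}$, we have $W\ge n^{1/3-o(1)}$. If $L$ is also bounded, then $W\ge2^{n^{1/3-o(1)}}$.*

The last case includes the regime of both constructions of Cho et al. (2024): a constant number of heads, logarithmic dimension, and an FFN of bounded depth. The proof is in Appendix C. Its hard instances use a multiplier with only three nonzero digits.

**Proof idea.** The multiplier can shift any digit of $A$ to the place being predicted. The response then carries information about the lower digits of $A$, but none about the higher ones.

If attention weights digits by their place values, it can cancel the lower digits against the response. The FFN must then find the last digit of a large number, which takes exponentially many linear pieces. If attention uses other weights, carries prevent the cancellation. We show that the uncancelled terms supply enough randomness to hide the deviation from place value on a suitable family of inputs. This returns us to the first case.

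### 4.2 The Other Ingredients of the Construction

The next three results concern the IDs, the second head and the precision in Theorem 1. They are proved in Appendix D.

**Proposition 3.** *Use the single-level absolute position IDs of Cho et al. (2024), under which operand digits of equal significance share an ID. For $N\ge3$, every 1-layer Transformer has exact-match accuracy at most 33% on $N\times2$ multiplication with uniformly random operands. This holds in either format and for any model size.*

**Proposition 4.** *A 1-layer, 1-head Transformer that solves plain-format $n\times n$ multiplication has $W=\Omega(n)$. This holds for every positional scheme, embedding dimension and FFN depth.*

**Proposition 5.** *Suppose a 1-layer Transformer solves plain-format $n\times n$ multiplication while accumulating the sums in (1) from left to right in $H(d+1)$ registers of $b$ bits each. Then $H(d+1)b\ge(n-1)\log_2 10$.*

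## 5 Conclusion

The need for two layers in the $N\times2$ construction of Cho et al. (2024) depends on its format and IDs. In exact arithmetic, a different choice lets one layer multiply operands of all lengths with two heads and no FFN. With a reversed answer and a fixed number of heads, no positional scheme admits a 1-layer ReLU model of subpolynomial size.

**Limitations & Future Directions.** Our results concern expressivity and make no claim about training. The construction needs high precision, as Proposition 5 shows any fixed-size solution must. Theorem 2 is a worst-case bound and does not cover gated activations or normalization after attention. Its constant $C_H$ grows quickly, so it gives no polynomial lower bound on the number of heads. We do not know whether the exponent $1/3$ is optimal.

## A Related Works

**Multiplication.** Feng et al. (2024) multiply $n$-digit integers in the plain format with constant depth, logarithmic precision and dimension $O(n^2)$. Theorem 1 attains depth one and constant dimension by using more precision. Amiri et al. (2025) and Baliga and Kim (2026) prove scratchpad lower bounds for hard attention, the latter in both digit orders. Those bounds do not cover dense softmax attention. Zhong and Andreas (2024) use powers of ten inside attention for addition, and scores linear in position go back to Press et al. (2022).

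**Lower Bounds for One Layer.** Proposition 5 uses the finite-precision communication argument of Sanford et al. (2023). At infinite precision, Kozachinskiy et al. (2025) use the VC dimension obtained by splitting the input into two freely varying parts. This does not apply directly to our problem, because the printed digits depend on both operands.

Kozachinskiy, Steifer and Wałęga (2026) and Hsu (2026) prove lower bounds for parity, and we use their description of attention as ratios of additive functions. A reduction from parity cannot give Theorem 2, since one head followed by $O(n)$ ReLUs in one hidden layer computes parity. Van Doornmalen et al. (2026) separate one head from two on a different task. Proposition 4 uses the rectangle-partition method of Chattopadhyay et al. (2019).

**Tools Behind Theorem 2.** We use barycentric spanners (Awerbuch and Kleinberg, 2004), the maximal dissociated set argument of inverse Littlewood–Offord theory (Tao and Vu, 2009), and decoupling (Costello et al., 2006). Fox et al. (2023) study the related problem of random sums landing on varieties. Counting oscillations along a line is a standard method for ReLU networks (Telgarsky, 2016). We prove the versions that we need.

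## B Formal Construction of the Multiplication Transformer

This section proves Theorem 1.

### B.1 Encoding Function

The twelve coordinates are as follows.

- COL is the column ID. ROW1, ROW2 and ROW3 indicate the row ID.
- ONE equals $1$. ZERO, BOS and TIMES indicate the tokens ‘0’, BOS and ‘×’.
- LOG equals $\log_{10}\sigma$ on a digit $\sigma\ge1$. It equals $0$ on ‘0’ and ‘=’, $1$ on ‘×’, and $-1$ on BOS.
- $O_1,O_2,O_3$ are initially zero.

### B.2 Causal Attention Layer

Define

$$
m_1=\mathrm{ONE}-\mathrm{ROW1}+\mathrm{ZERO},\qquad
m_2=\mathrm{ONE}-\mathrm{TIMES}+\mathrm{ZERO}.
$$

Head $h$ has query $(\mathrm{ONE},\mathrm{COL})$ and key

$$
\ln10\cdot(\mathrm{LOG}-\mathrm{COL},\ -\mathrm{BOS}-3m_h).
$$

The values written to $(O_1,O_2,O_3)$ are $(\tfrac12\mathrm{TIMES}-\mathrm{ROW3},\ \mathrm{BOS},\ \mathrm{TIMES})$ for head 1 and $(\mathrm{ROW2},0,0)$ for head 2. All these maps are linear.

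Assume the response is correct so far, and let $C$ be the total value of its digits, each at its own significance. Let $q\ge p_0\ge\ell$ be the current column ID. Put

$$
\delta=10^{p_0+\ell-q-1},\qquad \varepsilon=10^{-3q}.
$$

Then $\delta$ is the place value of the next digit, or $1/10$ if EOS is due.

Multiply every exponentiated score by $10^{p_0+\ell}$, which leaves softmax unchanged. The weight of a token in head $h$ becomes $\varepsilon^{m_h}$ times the following base weight.

| Token | Digit $\sigma$ of significance $k$ | × | = | BOS |
|---|---|---|---|---|
| Base weight | $\max\{\sigma,1\}\,10^k$ | $1$ | $10^\ell$ | $\delta$ |

The base weights sum to less than $3\cdot10^\ell$. Set $\theta=3\cdot10^\ell\varepsilon\le3\cdot10^{-2\ell}$. Only the nonzero digits of $A$ have $m_1=0$, and only ‘×’ has $m_2=0$. Hence

$$
Z_1\in[A,A+\theta],\qquad Z_2\in[1,1+\theta].
$$

In head 1, the tokens ‘×’ and BOS have weights $\varepsilon$ and $\varepsilon\delta$. Row 3 has total weight $\varepsilon\tilde C$ with $\tilde C\in[C,C+\theta]$. In head 2, row 2 has total weight $\varepsilon\tilde B$ with $\tilde B\in[B,B+\theta]$. Therefore

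$$
(O_1,O_2,O_3)=\frac{\varepsilon}{Z_1}(R,\delta,1),\qquad
R=\frac{\tilde BZ_1}{Z_2}-\tilde C+\frac12.
$$

The four intervals above give

$$
\left|R-\left(AB-C+\tfrac12\right)\right|
\le\theta\max\{A+B+1,\ AB+1\}\le\theta\,10^\ell\le0.03. \tag{2}
$$

### B.3 Decoding Function

Give digit $j$ the logit $jO_1-\frac{j(j+1)}2O_2$. Give EOS the logit $10O_3-20O_2$, and give ‘×’ and ‘=’ the logit $-O_3$. We may ignore the common positive factor $\varepsilon/Z_1$.

Suppose $\delta\ge1$. The logit of $j$ exceeds that of $j-1$ by $R-j\delta$. By (2) and integrality, this is positive when $j\delta\le AB-C$ and negative otherwise. The unique best digit is thus $\lfloor(AB-C)/\delta\rfloor$, which is correct. Its logit is nonnegative, while all non-digit logits are negative.

Suppose $\delta=1/10$. Then $C=AB$, so each digit logit is at most $9\cdot0.53<5$. The EOS logit is $8$. Induction on the decoding step completes the proof. ∎

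## C Lower Bound for the Reversed Format

This section proves Theorem 2.

**Organization of the Proof.** Section C.1 replaces the FFN by a list of polynomials. Section C.2 shows that a shift which is small compared with random noise rarely changes a polynomial's sign. Section C.3 defines the inputs, and Sections C.4 and C.5 select the digits to vary and the noise. Section C.6 finds two inputs with different next digits that no polynomial in the list separates.

Signs take values in $\{-,0,+\}$. All implied constants depend only on $H$. All random variables have finite support.

### C.1 Sketches and Tests

Fix a decoding step and the current token. Call $S=(F_h,Z_h)_{h\le H}\in\mathbb R^D$ the *sketch*, where $D=H(d+1)$. It is a sum of one vector per context position, and each vector depends only on that position and its token.

A *test* is a polynomial of degree at most $H$ in $2H$ linear functions of $S$.

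**Lemma 6.** *There is a list of at most $4^s$ tests such that any two contexts on which the model outputs 0 and 1, respectively, give different signs to some test.*

*Proof.* An activation pattern records which ReLUs have positive input. There are at most $2^W$ patterns. Once the patterns of earlier layers are fixed, the inputs to the next layer are affine in $\mathbf y\in\mathbb R^d$. They realize at most $\sum_{i\le d}\binom Wi\le(W+1)^d$ patterns. So at most $(W+1)^{dL}$ patterns occur.

For each pattern that occurs, list the $W$ neuron inputs and the logit difference between 1 and 0, as affine functions of $\mathbf y$ computed under that pattern. The list has at most $(W+1)\min\{2^W,(W+1)^{dL}\}\le4^s$ entries.

If two contexts agree in sign on the list, induction over the neurons shows that they have the same pattern. Their logit differences then have the same sign, so they cannot output 0 and 1.

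Finally, multiplying $\langle\mathbf a,\mathbf y\rangle+b$ by $\prod_hZ_h>0$ preserves its sign. The result is a polynomial of degree at most $H$ in the quantities $\langle\mathbf a,F_h\rangle$ and $Z_h$. ∎

### C.2 Small Shifts Rarely Change a Sign

**Lemma 7.** *From finitely many finite sets of vectors in $\mathbb R^m$, one can select at most $m$ vectors, at most one per set, with the following property. Every vector in an unused set is a combination of the selected vectors with coefficients in $[-1,1]$.*

*Proof.* Among linearly independent selections, take one of largest size and, subject to that, of largest volume. A vector in an unused set lies in its span, by maximality of the size. Substituting it for a selected vector multiplies the volume by the absolute value of the corresponding coefficient. That value is therefore at most 1. ∎

When all the sets are singletons, we call the selection a *spanner*. Put $G=2H(H^2+1)+1$.

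**Lemma 8.** *There is $\eta\in(0,1]$, depending only on $H$, with the following property. Let $X_1,\dots,X_G$ be independent random vectors in $\mathbb R^{2H}$ with sum $X$, and let $E\in\mathbb R^{2H}$. Suppose that*

$$
\Pr\big[|\lambda(X_g)-c|<1\big]\le\rho
$$

*for every $g$, every $c\in\mathbb R$ and every linear functional $\lambda$ with $\lambda(E)=\eta$. Then every polynomial $P$ of degree at most $H$ satisfies*

$$
\Pr\big[\operatorname{sgn}P(X+E)\ne\operatorname{sgn}P(X)\big]\le(G2^G\rho)^{2^{-G}}.
$$

*Proof.* Call a point *bad* if adding $E$ changes the sign of $P$, and let $\beta=\Pr[X\text{ is bad}]$. Take independent copies $X_g'$. Choosing $X_g$ or $X'_g$ for each $g$ and summing gives the $2^G$ vertices of a cube with edges $v_g=X_g'-X_g$. Applying Cauchy–Schwarz once for each $g$ gives

$$
\Pr[\text{all vertices are bad}]\ge\beta^{2^G}. \tag{3}
$$

For an index set $I$, write $K(I)=\sum_{g\in I}[-1,1]v_g$. Let $I_1$ index a spanner of the edges, let $I_2$ index a spanner of the remaining edges, and continue up to $I_{H^2+1}$. An edge indexed by $I_l$ has *level* $l$. Every edge outside $I_1,\dots,I_l$ lies in $K(I_l)$. At least one edge is left over at the end.

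*Claim.* If $\eta$ is small enough and $E\in\eta K(I_{H^2+1})$, then some vertex is not bad.

Let $V$ be a vertex where $|P|$ is largest, and put $\mu=|P(V)|$. Orient the edges away from $V$, which leaves each $K(I)$ unchanged. We prove the following for $k=H,H-1,\dots,1$:

> Every derivative of $P$ at $V$ of order $k$, along edges of level greater than $(H-k+1)H$, is $O(\mu)$. The edges may repeat.

Assume this for all larger orders; derivatives of order above $H$ vanish. First take $k$ edges with distinct indices and levels greater than $(H-k)H$. The iterated finite difference of $P$ at $V$ along them is a signed sum over $2^k$ vertices, so its size is at most $2^k\mu$. By Taylor's formula, it equals the derivative along these edges plus a fixed combination of higher derivatives along the same edges. The higher derivatives are $O(\mu)$ by induction. Hence so is the derivative of order $k$.

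Now take any $k$ edges of level greater than $(H-k+1)H$. Expand the $l$-th of them in the spanner $I_{(H-k)H+l}$. This expresses the derivative as a combination of at most $(2H)^k$ derivatives of the kind just bounded, with coefficients in $[-1,1]$. The induction is complete.

In particular, all derivatives of positive order along edges of level $H^2+1$ are $O(\mu)$. Taylor's formula gives $|P(V+E)-P(V)|=O(\eta\mu)$, which is at most $\mu/2$ for small $\eta$. So $V$ is not bad, including when $\mu=0$. This proves the claim.

If all vertices are bad, there are therefore a set $I$ and an index $g\notin I$ with

$$
E\notin\eta K(I),\qquad v_g\in K(I). \tag{4}
$$

Fix $I$ and $g$, and condition on $X_g$ and the edges indexed by $I$. If $E\notin\eta K(I)$, convex separation gives a functional with $\lambda(E)=\eta$ and $|\lambda|<1$ on $K(I)$. Then $v_g\in K(I)$ implies $|\lambda(X_g')-\lambda(X_g)|<1$. Thus (4) has probability at most $\rho$. A union bound and (3) give $\beta^{2^G}\le G2^G\rho$. ∎

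### C.3 Input Sequences

Set $T=\lceil2s+\log_2H\rceil+3$. Choose a positive integer $\kappa=O(s)$ such that $\rho=(21/22)^\kappa$ satisfies

$$
(G2^G\rho)^{2^{-G}}\le4^{-s}/8. \tag{5}
$$

Put $\tau=\eta\,10^{-T}/D$ and $w=\lceil C'Ds^2\log_2n\rceil$. The constant $C'$ depends only on $H$ and is fixed in Lemma 9. Suppose the inequality of Theorem 2 fails for a sufficiently large $C_H$. Then

$$
4Tw(GD+1)\le n-2. \tag{6}
$$

We derive a contradiction at the step that predicts significance $k=n-2$, using only contexts whose current token is 0.

**The first operand.** Divide the low digits of $A$ into $w(GD+1)$ *blocks*, numbered from 0 upward. Each block has four *fields* of $T$ digits. Partition the blocks into $GD+1$ *zones* of $w$ blocks each. Take

$$
A=10^{N-1}+A',\qquad
A'=\sum_i10^{4Ti}\left(x_i+10^Ty_i+10^{2T}x_i\right),
$$

where $x_i,y_i$ are nonnegative integers with $x_i+y_i<10^T$.

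**The second operand.** For a block $i_*$ chosen later, require $x_{i_*}=0$ and set

$$
r=4Ti_*+T,\qquad B=10^{M-1}+10^{k-r}(1+10^T).
$$

By (6), the operands have exactly $N$ and $M$ digits. Moreover,

$$
AB\equiv10^{k-r}(1+10^T)A'\pmod{10^{k+1}}.
$$

Block $i$ of $(1+10^T)A'$ has fields $(x_i,\ x_i+y_i,\ x_i+y_i,\ x_i)$. The printed response therefore consists of $k-r$ zeros, these fields for each $i<i_*$, and one zero field. The current token is indeed 0, and **the correct next digit is $y_{i_*}\bmod10$**.

**The sketch.** Up to a fixed vector, the sketch is $\sum_i\phi_i(x_i,y_i)$, where

$$
\phi_i(x,y)=f_i(x)+\psi_i(y)+f_i'(x+y),\qquad f_i'=0\ \text{ for }i\ge i_*.
$$

Here $\psi_i$ is the contribution of the field of $A$ that holds $y_i$. Unlike $f_i$ and $f_i'$, it does not depend on $i_*$. Define

$$
\gamma_{i,j}=\psi_i(10^j)-\psi_i(0)\quad(0\le j<T),\qquad
\nu_{i,j}=\gamma_{i,j+1}-10\gamma_{i,j}\quad(0\le j<T-1).
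$$

The vector $\nu_{i,j}$ measures the deviation from place value. With $a=10^j$, we have the *carry identity*

$$
\nu_{i,j}=\big[\phi_i(0,10a)-\phi_i(10a,0)\big]
-\sum_{q=0}^9\big[\phi_i(qa,a)-\phi_i((q+1)a,0)\big]. \tag{7}
$$

Indeed, $f_i'$ cancels inside each bracket, and the terms involving $f_i$ telescope to zero. We call the eleven pairs of arguments in these brackets the *$j$-pairs*.

### C.4 Selecting the Target Digits

Call a linear functional $\lambda$ on $\mathbb R^D$ *$(z,j)$-structured* if there are $2\kappa$ real numbers with the following property. For each block $i$ in zone $z$, the value $\lambda(\nu_{i,j})$ is within 22 of an integer combination of those numbers with coefficients in $[-11,11]$. This definition does not involve $i_*$.

**Lemma 9.** *For each zone $z$ there is a nonzero vector $(e_i)_{i\in z}$ with entries in $\{-1,0,1\}$ such that the vectors $\zeta_{z,j}=\sum_{i\in z}e_i\nu_{i,j}$ satisfy*

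$$
|\lambda(\zeta_{z,j})|\le\tau\qquad\text{for every }j\text{ and every }(z,j)\text{-structured }\lambda.
$$

*Proof.* Otherwise, choose a violating pair $(j,\lambda)$ for every nonzero sign vector. This gives a finite set of functionals for each $j$. Take a spanner of each set. The spanners contain at most $TD$ pairs $(j,\lambda)$ in total.

For each such pair, the numbers $\sum_{i\in I}\lambda(\nu_{i,j})$, with $I\subseteq z$, lie within $22w$ of a set of at most $(22w+1)^{2\kappa}$ points. They are therefore covered by

$$
Q=(22w+1)^{2\kappa}\lceil44wD/\tau\rceil
$$

intervals of length $\tau/D$. By (6) we have $w,D\le n$, so $\log_2Q=O(s\log n)$, with a constant independent of $C'$. Choose $C'$ so that $2^w>Q^{TD}$.

Two distinct subsets of $z$ then fall in the same interval for every spanner pair. Let $e$ be the difference of their indicator vectors. It gives $|\lambda(\zeta_{z,j})|\le\tau/D$ on each spanner, and hence $|\lambda(\zeta_{z,j})|\le\tau$ for all the chosen pairs. One of those pairs was chosen to violate this bound for $e$, a contradiction. ∎

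Fix these signs in every zone. Apply Lemma 7 to the sets $\{\zeta_{z,j}:0\le j<T-1\}$, one per zone, and remove the zones used. Do this $G$ times.

We obtain disjoint groups $\mathcal Z_1,\dots,\mathcal Z_G$ of at most $D$ zones each, with a selected index $j(z)$ for every removed zone. Some zone $z_*$ remains. For every $g$ and $j$,

$$
\zeta_{z_*,j}\in\sum_{z\in\mathcal Z_g}[-1,1]\,\zeta_{z,j(z)}. \tag{8}
$$

Let $i_*$ be the lowest block of $z_*$ with $e_i\ne0$. This fixes $B$.

For $\xi=(\xi_0,\dots,\xi_{T-1})\in\{0,1\}^T$, write $v(\xi)=\sum_j\xi_j10^j$. Fill the blocks of $z_*$ with $x_i=0$ and

$$
y_i=\begin{cases}
v(\xi)&\text{if }e_i=1,\\
v(\mathbf1-\xi)&\text{if }e_i=-1,\\
0&\text{if }e_i=0.
\end{cases}
$$

The correct next digit is 0 or 1, and it changes when $\xi_0$ is flipped.

Only blocks $i\ge i_*$ depend on $\xi$, and each $\psi_i$ is additive over digits. So this zone contributes a fixed vector plus $\sum_j\xi_ju_j$, where $u_j=\sum_{i\in z_*}e_i\gamma_{i,j}$. Since $u_{j+1}=10u_j+\zeta_{z_*,j}$,

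$$
\sum_j\xi_ju_j=v(\xi)u_0+E(\xi),\qquad
E(\xi)=\sum_j\xi_j\sum_{l<j}10^{j-1-l}\zeta_{z_*,l}. \tag{9}
$$

The coefficients in $E(\xi)$ are nonnegative and sum to less than $10^T$.

### C.5 Generating the Noise

Fill the blocks of every removed zone $z$ independently. For each block, choose one of the eleven $j(z)$-pairs uniformly, and then choose one of its two members uniformly as $(x_i,y_i)$. These choices satisfy $x_i+y_i\le10^{T-1}$. Set all blocks not yet filled to $(0,0)$.

Let $X_g$ be the sum of $\phi_i(x_i,y_i)$ over the blocks of the zones in $\mathcal Z_g$. The vectors $X_1,\dots,X_G$ are independent.

**Lemma 10.** *For all $\xi$, $g$ and $c$, and every linear $\lambda$ with $\lambda(E(\xi))=\eta$, we have $\Pr[|\lambda(X_g)-c|<1]\le\rho$.*

*Proof.* Suppose the probability exceeds $\rho$. We first show that $\lambda$ is $(z,j(z))$-structured for each $z\in\mathcal Z_g$.

Applying $\lambda$ to the brackets in (7), with $j=j(z)$, gives eleven real *differences* for each block of $z$. Choose a maximal family of differences, from distinct blocks, whose subset sums are pairwise at least 2 apart. Let $m$ be its size.

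Condition on the pair chosen in every block. Suppose $b$ of the $m$ distinguished blocks chose their distinguished pair. Condition also on the members chosen outside these $b$ blocks. Then $\lambda(X_g)$ is uniform on $2^b$ values that are at least 2 apart. At most one lies in $(c-1,c+1)$. Since $b$ is binomial with parameters $m$ and $1/11$,

$$
\rho<\mathbb E\,2^{-b}=(21/22)^m.
$$

Hence $m<\kappa$.

By maximality, every difference from an undistinguished block is within 2 of a combination of the distinguished differences with coefficients in $\{-1,0,1\}$. By (7), the value $\lambda(\nu_{i,j(z)})$ of such a block is within 22 of an integer combination with coefficients in $[-11,11]$. Adjoin the $m$ values $\lambda(\nu_{i,j(z)})$ of the distinguished blocks. We have used at most $2\kappa$ numbers, so $\lambda$ is $(z,j(z))$-structured.

Lemma 9 and (8) now give $|\lambda(\zeta_{z_*,j})|\le D\tau$ for every $j$. By (9), $|\lambda(E(\xi))|<10^TD\tau=\eta$, a contradiction. ∎

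### C.6 Completing the Proof

Let $X=\sum_gX_g$. For a fixed vector $S_0$, the sketch of our context is

$$
S(\xi)=\tilde S(\xi)+E(\xi),\qquad
\tilde S(\xi)=S_0+X+v(\xi)u_0.
$$

Fix a test $P$ and a value of $\xi$. Apply Lemma 8 to the images of $X_1,\dots,X_G$ and $E(\xi)$ under the $2H$ linear functions that define $P$. Absorb the fixed shift $S_0+v(\xi)u_0$ into the polynomial. Lemma 10 supplies the hypothesis, so (5) gives

$$
\Pr\big[\operatorname{sgn}P(S(\xi))\ne\operatorname{sgn}P(\tilde S(\xi))\big]\le4^{-s}/8. \tag{10}
$$

Now choose $\xi_1,\dots,\xi_{T-1}$ uniformly and independently of the noise. Let $\xi^0$ and $\xi^1$ be the completions with $\xi_0=0$ and $\xi_0=1$.

For fixed $X$, the polynomial $t\mapsto P(S_0+X+tu_0)$ either vanishes identically or has at most $H$ roots. The $2^{T-1}$ intervals $[v(\xi^0),v(\xi^0)+1]$ are disjoint. Hence the signs at $\tilde S(\xi^0)$ and $\tilde S(\xi^1)$ differ with probability at most $H2^{1-T}\le4^{-s}/4$.

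Using (10) twice, the signs at $S(\xi^0)$ and $S(\xi^1)$ differ with probability at most $4^{-s}/2$. A union bound over the list in Lemma 6 yields two contexts that agree in sign on every test. Both contain the correct response so far, and their correct next digits are 0 and 1 in some order. This contradicts Lemma 6 and proves Theorem 2. ∎

## D Proofs of the Complementary Bounds

### D.1 Proof of Proposition 3

We use the permutation argument of Cho et al. (2024, Proposition 5.2). Swapping two operand digits with the same ID preserves the multiset of embeddings. It therefore preserves (1) and, by induction, the entire generated response.

Group the valid operand pairs into classes under swaps of their units digits and of their tens digits. The 100 pairs of units digits form 55 classes. The 90 pairs of tens digits, in which the digit of $B$ is nonzero, form 54 classes.

Within a class, $A+B$ is constant and $A>B$, so distinct members have distinct products. At most one member per class is answered correctly. The accuracy is at most $\frac{55}{100}\cdot\frac{54}{90}=0.33$. ∎

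### D.2 Proof of Proposition 4

Let $n$ be large. Put $t=\lfloor(n-1)/6\rfloor$, $\varepsilon=10^{-t}$ and $K=\lfloor10^{t/5}\rfloor$. For positive integers $x,y\le K$ and $u,v\le5K^2$, define the $n$-digit integers

$$
\begin{aligned}
A&=10^{n-1}(1+x\varepsilon^2+y\varepsilon^3+x^2\varepsilon^4+u\varepsilon^5),\\
B&=10^{n}(1-\varepsilon^6-x\varepsilon^2-y\varepsilon^3-v\varepsilon^5).
\end{aligned}
$$

The number $1-\varepsilon^6$ consists of $6t$ nines, so the remaining subtractions need no borrowing. Each operand digit thus depends only on $(x,u)$ or only on $(y,v)$. Expanding gives

$$
AB=10^{2n-1}\left(1+(u-v-2xy)\varepsilon^5+O(K^4\varepsilon^6)\right).
$$

If $u-v$ is odd, the first response digit is therefore 1 when $u>v+2xy$ and 0 otherwise.

Consider a matrix with rows $(x,p)\in[K]\times[2K^2]$ and columns $(y,q)\in[K]\times[K^2]$. Mark its $K^4$ entries with $p=xy+q$. Two distinct columns share at most one marked row. A fully marked rectangle therefore lies in one row or one column, and has at most $K$ entries.

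Two runs of the model, with $u=2p\pm1$ and $v=2q$, decide whether an entry is marked. With one head, every test is affine in the sketch. Evaluating the neurons in order and then comparing two logits gives a decision tree of depth $2W+2$. Each of its queries has the form $f(\text{row})+g(\text{column})>0$.

Such a query partitions any rectangle $R$ into rectangles $R_i$ on which the answer is constant, with

$$
\sum_i|R_i|^{4/7}\le22\,|R|^{4/7}. \tag{11}
$$

To see this, sort the rows by $f$ and split the columns by their answer on a median row. The true columns stay true on that row and all larger rows. The false columns stay false on that row and all smaller rows. These two rectangles contribute at most $2|R|^{4/7}$. The other two have disjoint columns and at most half the rows each. By induction and concavity, they contribute at most $22\cdot2^{-1/7}|R|^{4/7}<20|R|^{4/7}$.

Apply (11) down the tree. Each fully marked rectangle satisfies $|R_i|^{4/7}\ge|R_i|K^{-3/7}$, so

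$$
K^{25/7}\le22^{2W+2}(2K^6)^{4/7}.
$$

Hence $W=\Omega(\log K)=\Omega(n)$. ∎

### D.3 Proof of Proposition 5

Take integers $10^{n-1}<A<A'\le3\cdot10^{n-1}$. The interval $[10^{2n-1}/A',\ 10^{2n-1}/A)$ has length greater than 1 and lies inside $(10^{n-1},10^n)$. It therefore contains an $n$-digit integer $B$, and $AB<10^{2n-1}\le A'B$.

The two responses have different first digits. At the first decoding step, the registers must therefore differ after processing $A$ and after processing $A'$. They take at least $2\cdot10^{n-1}$ states, which proves the bound. ∎
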